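# Cone Superadditive Functions as Limits of Polyhedral Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Polyhedral convex functions are cone superadditive, and so are the limits of polyhedral convex functions that share one finite conic partition. This paper determines which finite-valued convex functions on $\mathbf R^n$ are such limits. The criterion is that the Hessian splits along finitely many rank-one directions in such a way that certain 2-forms are closed. These forms are defined by derivations of $\mathbf R$ and resemble the Dehn invariant. Consequently, every finite-valued convex function that is cone superadditive on a finite partition is such a limit if $n\le2$, or if the partition is defined over the algebraic numbers. For $n\ge3$, consider a partition by hyperplanes whose normals $a$ give matrices $aa^\top$ spanning the symmetric matrices. Then the same conclusion holds if and only if the hyperplanes are algebraic after a linear change of coordinates. Otherwise there is a $C^\infty$ counterexample, which already occurs for seven planes in $\mathbf R^3$.

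**Keywords:** cone superadditivity, polyhedral convex function, approximation, derivation, Dehn invariant

## 1 Introduction

Let $\mathcal C$ be a *conic partition* of $\mathbf R^n$, by which we mean a finite family of polyhedral convex cones covering $\mathbf R^n$. A function $f:\mathbf R^n\to\mathbf R\cup\{+\infty\}$ is *cone superadditive* with respect to $\mathcal C$ if

$$f(z+x)+f(z+y)\le f(z)+f(z+x+y)\tag{1.1}$$

for all $z$ and all $x,y$ lying in a common member of $\mathcal C$. The inequality was used by Murota–Saito–Weismantel [13] and Lee–Onn–Weismantel [10] to obtain finite optimality criteria in nonlinear integer programming. Kobayashi, Murota and Weismantel [8] proved it for every polyhedral convex function, with the partition cut out by the facet normals of its regions of linearity. They applied this to L-convex and M-convex functions.

Inequality (1.1) is preserved by pointwise limits. Hence a limit of polyhedral convex functions is cone superadditive as long as they share one conic partition. In this paper we ask whether every cone superadditive convex function is obtained in this way. The common partition is allowed to be much finer than the given one. Without a common partition there is nothing to ask, since every finite-valued convex function is a limit of polyhedral ones.

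The answer depends on the arithmetic of the partition. For instance, let $\tau>0$ and cut $\mathbf R^3$ by the seven planes

$$x_i=0,\qquad x_i=x_j\quad(i\ne j),\qquad x_1+\tau x_2=0.\tag{1.2}$$

The first six give the partition for L$^\natural$-convex functions in [8]. For (1.2) the answer is affirmative exactly when $\tau$ is algebraic. Thus it is affirmative for $\tau=\sqrt2$ and negative for $\tau=\pi$.

Our main result, Theorem 2.1, is a necessary and sufficient condition for an individual finite-valued convex function to be such a limit. Theorem 2.2 shows that the condition holds for all cone superadditive convex functions in the plane, and for algebraic partitions in every dimension. Theorem 2.3 shows that algebraicity is necessary for $n\ge3$, for hyperplane arrangements satisfying a spanning condition.

The closest earlier work we know concerns finite elements. Choné and Le Meur [1] showed that convex piecewise linear functions on meshes with restricted normal directions obey extra inequalities on their second derivatives, so that some convex functions are not their limits. Mirebeau [11] studied a hierarchy of cones of convex functions on planar grids, using inequalities of the form (1.1). The obstruction found here is of a different kind. It is an equation of third order, and it excludes every finite set of normals at once, even for functions that satisfy (1.1) on a finite partition.

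Our use of derivations is borrowed from scissors congruence. The two halves of Theorem 2.1 are analogous to the theorems of Dehn [2] and Sydler [15]; see [3, 6]. No result of that theory is needed in the proofs.

Necessity is proved by applying a derivation to the gradient of a polyhedral function. Sufficiency has two ingredients. The first is a functional equation, which lets us write the function approximately as a sum of nonconvex pieces, each attached to a simplex. The second is to interpolate each piece on its own lattice. These lattices are generally incommensurable, and an average over their scales makes the sum of the interpolants convex up to a small correction.

Section 2 states the results. Section 3 treats Hessians and proves necessity, and Section 4 proves sufficiency. Section 5 constructs the counterexamples, and Section 6 lists what remains open.

## 2 Approximable Functions

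### 2.1 Preliminaries

A *normal set* is a finite set of nonzero, pairwise nonparallel vectors in $\mathbf R^n$. For a normal set $A$, let $\mathcal C_A$ be the conic partition cut out by the hyperplanes $a\cdot x=0$ $(a\in A)$. Two vectors $x,y$ lie in a common cone of $\mathcal C_A$ if and only if $(a\cdot x)(a\cdot y)\ge0$ for all $a\in A$. We use the following two results of [8].

- **(F1)** [8, Theorem 5.1] If the maximal regions of linearity of a polyhedral convex function are described by inequalities with normals parallel to members of $A$, then the function is cone superadditive with respect to $\mathcal C_A$.
- **(F2)** [8, Theorem 6.1] A $C^2$ function $f$ on $\mathbf R^n$ satisfies (1.1) for all $z$ and all $x,y$ in a convex cone $C$ if and only if $x^\top\nabla^2f(z)y\ge0$ for all such $z,x,y$.

We denote the unit vectors by $e_1,\dots,e_n$, and the spaces of symmetric and skew-symmetric matrices by $\mathrm{Sym}$ and $\mathrm{Skew}$. Put $a\wedge b=ab^\top-ba^\top$. A skew-symmetric matrix $\Omega$ of distributions is *closed* if

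$$\partial_i\Omega_{jk}+\partial_j\Omega_{ki}+\partial_k\Omega_{ij}=0\qquad(\forall\,i,j,k).\tag{2.1}$$

This is automatic for $n\le2$. For a vector field $Z$, the matrix $dZ=(\partial_iZ_j-\partial_jZ_i)$ is closed. Every smooth closed $\Omega$ on $\mathbf R^n$ has this form with $Z$ smooth, by the Poincaré lemma.

A *derivation* is an additive map $\delta:\mathbf R\to\mathbf R$ with $\delta(st)=s\,\delta t+t\,\delta s$. It acts on vectors componentwise. Derivations vanish on algebraic numbers, and their values on algebraically independent numbers can be prescribed arbitrarily. A derivation from a subfield into $\mathbf R$ is determined by its values on a transcendence basis [9, Chapter VIII, §5]. Note that

$$(ta)\wedge\delta(ta)=t^2\,a\wedge\delta a,\tag{2.2}$$

so that $a\wedge\delta a$ scales in the same way as $aa^\top$.

A *decomposition* of a function $f$ over a normal set $B$ is a family of nonnegative, locally finite measures $\mu_b$ $(b\in B)$ with

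$$\nabla^2f=\sum_{b\in B}\mu_b\,bb^\top\tag{2.3}$$

in the sense of distributions. Its *Dehn forms* are

$$\Omega_\delta=\sum_{b\in B}\mu_b\;b\wedge\delta b,\tag{2.4}$$

one for each derivation $\delta$. We call the decomposition *closed* if all its Dehn forms are closed.

### 2.2 Main results

Let $\mathcal D$ be a conic partition. A convex function $f:\mathbf R^n\to\mathbf R$ is *$\mathcal D$-approximable* if it is the pointwise limit of polyhedral convex functions $g_m:\mathbf R^n\to\mathbf R\cup\{+\infty\}$, all cone superadditive with respect to $\mathcal D$. It is *approximable* if this holds for some $\mathcal D$. Approximability is invariant under linear changes of coordinates.

**Theorem 2.1.** *A convex function $f:\mathbf R^n\to\mathbf R$ is approximable if and only if it has a closed decomposition over some normal set $B$. In that case $f$ is $\mathcal D$-approximable for a conic partition $\mathcal D$ that depends only on $B$.*

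**Theorem 2.2.** *Let $\mathcal C$ be a conic partition of $\mathbf R^n$. Suppose that $n\le2$, or that the cones of $\mathcal C$ are described by inequalities with algebraic coefficients. Then there is a conic partition $\mathcal D$ such that every convex $f:\mathbf R^n\to\mathbf R$ that is cone superadditive with respect to $\mathcal C$ is $\mathcal D$-approximable.*

We call a normal set $A$ *full* if the matrices $aa^\top$ $(a\in A)$ span $\mathrm{Sym}$. This holds whenever $A$ contains the normals $e_i$, $e_i-e_j$ of the L-convex partition of [8], or the nonzero $\{0,1\}$-vectors, which are the normals of its M-convex partition. We call $A$ *algebraic* if some invertible linear map sends every $a\in A$ to a multiple of a vector with algebraic entries.

**Theorem 2.3.** *Let $n\ge3$ and let $A$ be a full normal set. The following conditions are equivalent.*

(A) *Every convex $f:\mathbf R^n\to\mathbf R$ that is cone superadditive with respect to $\mathcal C_A$ is approximable.*

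(B) *Every such $f$ of class $C^\infty$ is approximable.*

(C) *$A$ is algebraic.*

We prove Theorem 2.1 in Sections 3.2 and 4, Theorem 2.2 in Section 3.1, and Theorem 2.3 in Section 5.

**Example 2.1.** The normal set of (1.2) is full. It contains the coplanar vectors $e_1,e_2,e_1-e_2,e_1+\tau e_2$, whose cross ratio, in a suitable order, is $-\tau$. The cross ratio is invariant under linear maps and rescaling. Hence this normal set is algebraic if and only if $\tau$ is. ■

## 3 Hessian Decompositions

### 3.1 General case

**Lemma 3.1.** *Let convex functions $f_m$ converge pointwise to $f:\mathbf R^n\to\mathbf R$. Suppose that $f_m$ is finite on $(-m,m)^n$ and has a decomposition over $B$ there. Then $f$ has a decomposition over $B$. If the given decompositions are closed, then $f$ has a closed one.*

*Proof.* The convergence is locally uniform [14, Theorem 10.8], so $\nabla^2f_m\to\nabla^2f$ as distributions. Taking traces in (2.3) shows that the nonnegative measures $\mu_b^m$ are bounded on compact sets, uniformly for large $m$. Pass to a subsequence along which they converge vaguely. Equations (2.3) and (2.1) pass to the limit. □

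The next lemma is a nonsmooth form of (F2). Splitting matrices along finitely many rank-one directions is an old device in numerical analysis [12].

**Lemma 3.2.** (1) *A continuous function on $\mathbf R^n$ with a decomposition over $B$ is convex and cone superadditive with respect to $\mathcal C_B$.*

(2) *Let the cones of $\mathcal C$ be described over a subfield $F\subseteq\mathbf R$. There is a normal set $B\subseteq F^n$ over which every convex $f:\mathbf R^n\to\mathbf R$ that is cone superadditive with respect to $\mathcal C$ has a decomposition.*

*Proof.* (1) Mollify, apply (F2), and pass to the limit.

(2) Let $\mathcal K$ be the set of $H\in\mathrm{Sym}$ with $x^\top Hy\ge0$ whenever $x,y$ lie in a common cone of $\mathcal C$. It suffices to test generators of the cones, so $\mathcal K$ is a polyhedral cone defined over $F$. Taking $x=y$ shows that its members are positive semidefinite. By completing squares, each of its finitely many generators is a nonnegative combination of matrices $bb^\top$ with $b\in F^n$. Collect these vectors, one from each direction, in $B$.

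A mollification of $f$ is an average of translates of $f$, and hence satisfies (1.1). By (F2) its Hessians lie in $\mathcal K$. Choosing at each point the nonnegative coefficient vector of least norm gives a decomposition over $B$. Now apply Lemma 3.1. □

Theorem 2.2 follows from Theorem 2.1 and Lemma 3.2 (2). Indeed, every decomposition is closed if $n\le2$, and all Dehn forms vanish if the vectors of $B$ have algebraic entries.

### 3.2 Polyhedral functions

Let $g$ be continuous on an open cube, and affine on each cell of a finite hyperplane arrangement. Across a facet with normal $b$, crossed in the direction of $b$, the gradient changes by $cb$ for some real $c$. We call $c$ the *jump*; it is unchanged if $b$ is replaced by $-b$. With $\mathcal H_P$ denoting surface measure on a facet $P$, we have

$$\nabla^2g=\sum_P \frac{c_P}{|b_P|}\,\mathcal H_P\;b_Pb_P^\top.\tag{3.1}$$

In particular, $g$ is convex if and only if all jumps are nonnegative, and then (3.1) is a decomposition.

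**Lemma 3.3.** *If $g$ is convex, the decomposition* (3.1) *is closed.*

*Proof.* The vector field $Z(x)=\delta(\nabla g(x))$ is constant on each cell. Across a facet it changes by $\delta(cb)=(\delta c)b+c\,\delta b$. Since $b\wedge b=0$,

$$dZ=\sum_P\mathcal H_P\,\frac{b_P}{|b_P|}\wedge\delta(c_Pb_P)=\sum_P\frac{c_P}{|b_P|}\,\mathcal H_P\;b_P\wedge\delta b_P=\Omega_\delta .$$

Hence $\Omega_\delta$ is closed. □

We now prove necessity in Theorem 2.1. Let $g_m\to f$ as in the definition of $\mathcal D$-approximability. The functions $g_m$ are eventually finite at the vertices of any given cube, and hence on the cube. Passing to a subsequence, we may assume that $g_m$ is finite on $(-m,m)^n$.

Suppose that $g_m$ has a jump $c>0$ across a facet with normal $b$ in this cube, and let $z$ be a relative interior point of the facet. If $b^\perp$ met the interior of a cone of $\mathcal D$, that cone would contain arbitrarily short vectors $x,y$ with $b\cdot x=-b\cdot y>0$. The left side of (1.1) would then exceed the right side by $c\,b\cdot x$, which is impossible. Hence $b^\perp$ is covered by the boundaries of the full-dimensional cones of $\mathcal D$, and so it is one of their finitely many facet hyperplanes.

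Thus all $g_m$ have decompositions over a single normal set. They are closed by Lemma 3.3, and Lemma 3.1 gives a closed decomposition of $f$.

## 4 Construction of Approximants

This section proves sufficiency in Theorem 2.1. Fix a normal set $B$, and let $K$ be the field generated by the entries of its vectors. This field is countable and has a finite transcendence basis $t_1,\dots,t_r$. Choose derivations $\delta_1,\dots,\delta_r$ with $\delta_kt_k=1$ and $\delta_kt_l=0$ for $l\ne k$. Their restrictions form a basis of the derivations from $K$ to $\mathbf R$. By adding vectors with zero measures, we may assume that $B$ contains vectors parallel to all of

$$e_i,\qquad e_i+e_j,\qquad e_i+t_ke_j\qquad(i<j).\tag{4.1}$$

### 4.1 A functional equation

Let $W$ be the real vector space generated by symbols $[a]$ $(a\in K^n)$, subject to $[ta]=t^2[a]$ for $t\in K$. We choose one representative $b$ from each direction in $K^n$, including the members of $B$. The symbols $[b]$ form a basis of $W$. Let $W_B$ be the span of those with $b\in B$. By (2.2) we can define linear maps on $W$ by

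$$S[a]=aa^\top,\qquad T_k[a]=a\wedge\delta_ka .$$

A *simplex* is an affinely independent set $\sigma=\{a_0,\dots,a_n\}\subseteq K^n$. The gradients $v_0,\dots,v_n$ of its barycentric coordinates satisfy $\sum_iv_i=0$ and $\sum_ia_iv_i^\top=I$. For $H\in\mathrm{Sym}$ put

$$L_\sigma(H)=-\sum_{i<j}(v_i^\top Hv_j)\,[a_i-a_j]\ \in W.\tag{4.2}$$

The matrix $(v_i^\top Hv_j)$ has zero row sums, and hence

$$S\,L_\sigma(H)=\sum_{i,j}(v_i^\top Hv_j)\,a_ia_j^\top=H.\tag{4.3}$$

Call $\xi\in\mathbf R^n$ *generic* if its entries are linearly independent over $K$. Almost every $\xi$ is generic. Define

$$E(\xi)=\{w\in W\mid Sw\in\mathbf R\,\xi\xi^\top,\ \ T_kw\in\xi\wedge\mathbf R^n\ (k=1,\dots,r)\}.$$

The following lemma is the reason why there is no obstruction besides the Dehn forms.

**Lemma 4.1.** *If $\xi$ is generic, every $w\in E(\xi)$ is a finite linear combination of elements $L_\sigma(\xi\xi^\top)$.*

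*Proof.* Let $\varphi$ be a linear functional on $W$ that vanishes on all $L_\sigma(\xi\xi^\top)$. We must show that it vanishes on $E(\xi)$. Write $\varphi(a)$ for $\varphi([a])$. For finitely supported real measures $\lambda,\lambda'$ on $K^n$ define the symmetric bilinear form

$$\Phi(\lambda,\lambda')=\sum_{a,a'}\lambda(a)\lambda'(a')\,\varphi(a-a').$$

By the *moment* of $\lambda$ we mean $\sum_a\lambda(a)a$.

*Step 1: $\Phi$ vanishes on the space of measures with total mass zero and moment in $\mathbf R\xi$.*

Let $X\subseteq K^n$ be finite and affinely spanning. Let $\Lambda(X)$ be the affine space of measures on $X$ with mass zero and moment $\xi$. We show by induction on $|X|$ that $\Phi(\lambda,\lambda)=0$ on $\Lambda(X)$. If $X$ is a simplex $\sigma$, the only such measure is $\lambda(a_i)=v_i\cdot\xi$, and $\Phi(\lambda,\lambda)=-2\varphi(L_\sigma(\xi\xi^\top))=0$.

Otherwise there is a nonzero $K$-valued measure $\nu$ on $X$ with mass and moment zero. Its support has at least three points. For each $a$ in the support, $X\setminus\{a\}$ is still affinely spanning. By induction $\Phi(\lambda,\lambda)$ vanishes on the hyperplane $\lambda(a)=0$ of $\Lambda(X)$.

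These hyperplanes are distinct. For if those of $a$ and $a'$ coincided, the functional

$$\ell(\lambda)=\nu(a')\lambda(a)-\nu(a)\lambda(a'),$$

which is invariant under adding multiples of $\nu$, would vanish on all of $\Lambda(X)$. On measures of mass zero it would then be the inner product of the moment with some $c\in K^n$ satisfying $c\cdot\xi=0$. Genericity gives $c=0$. But $\ell$ is nonzero on the difference of unit masses at $a$ and at a third point, a contradiction.

A polynomial of degree at most two that vanishes on three distinct hyperplanes is zero. This completes the induction. The assertion follows by scaling, continuity and polarization.

*Step 2: the form of $\varphi$.*

Apply Step 1 to two measures, each having masses $1,1,-2$ at points of the form $a,-a,0$. This gives

$$\varphi(a+a')+\varphi(a-a')=2\varphi(a)+2\varphi(a').$$

By the argument of Jordan and von Neumann [7], $\varphi(a)=\beta(a,a)$ for a symmetric biadditive map $\beta:K^n\times K^n\to\mathbf R$. Polarization gives $\beta(ta,ta')=t^2\beta(a,a')$ for $t\in K$.

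For measures of mass zero, $\Phi(\lambda,\lambda')=-2\sum\lambda(a)\lambda'(a')\beta(a,a')$. Mass placed at the origin changes neither this sum nor the moment. Therefore

$$\sum_{a,a'}\lambda(a)\lambda'(a')\beta(a,a')=0\quad\text{whenever both moments lie in }\mathbf R\xi.\tag{4.4}$$

Put $Q_{ij}=\beta(e_i,e_j)$ and $\gamma_{ij}(s)=\beta(se_i,e_j)-sQ_{ij}$. Each $\gamma_{ij}$ is additive. Let $\lambda_{s,i}$ be the measure with mass $1$ at $se_i$ and mass $-s$ at $e_i$; its moment is zero. Applying (4.4) to $\lambda_{s,i}$ and $\lambda_{t,j}$ yields

$$\beta(se_i,te_j)=st\,Q_{ij}+t\,\gamma_{ij}(s)+s\,\gamma_{ji}(t).\tag{4.5}$$

The identity $\beta(te_i,te_j)=t^2Q_{ij}$ now shows that $\gamma_{ji}=-\gamma_{ij}$. The identity $\beta(tse_i,te_j)=t^2\beta(se_i,e_j)$ then shows that $\gamma_{ij}(ts)=t\gamma_{ij}(s)+s\gamma_{ij}(t)$. Thus the $\gamma_{ij}$ are derivations, and $\gamma_{ij}=\sum_k(M_k)_{ij}\delta_k$ with $M_k\in\mathrm{Skew}$. Summing (4.5) gives $\varphi(a)=a^\top Qa+2\sum_k(\delta_ka)^\top M_ka$. In terms of the entrywise inner product of matrices,

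$$\varphi(w)=\langle Q,Sw\rangle-\sum_k\langle M_k,T_kw\rangle\qquad(w\in W).\tag{4.6}$$

*Step 3: conclusion.*

Let $\lambda_\xi$ have mass $\xi_j$ at $e_j$ for each $j$. Applying (4.4) to $(\lambda_\xi,\lambda_\xi)$ gives $\xi^\top Q\xi=0$. Applying it to $(\lambda_{s,i},\lambda_\xi)$ gives $\sum_j\gamma_{ij}(s)\xi_j=0$ for all $i$ and $s$. Taking $s=t_k$, we get $M_k\xi=0$, so that $\langle M_k,\xi\wedge y\rangle=0$ for every $y$. By (4.6), $\varphi$ vanishes on $E(\xi)$. □

### 4.2 Splitting along simplices

**Lemma 4.2.** *There is a finite family $\mathcal P$ of simplices, depending only on $B$, with the following property. Let $f$ be smooth and have a closed decomposition over $B$ with smooth densities $w_b$. For every closed cube $U$ and $\eta>0$ there are smooth functions $h_\sigma$ $(\sigma\in\mathcal P)$ such that, on $U$,*

- *$|\sum_\sigma h_\sigma-f|\le\eta$, and*
- *every coefficient of $\sum_\sigma L_\sigma(\nabla^2h_\sigma)$ is at least $-\eta$.*

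*Proof.* The space $E(\xi)\cap W_B$ has finite dimension. By Lemma 4.1, for each generic $\xi$ it lies in the span of the $L_\sigma(\xi\xi^\top)$ with $\sigma$ in some finite family. There are only countably many finite families of simplices. Hence one nonempty family $\mathcal P$ serves for all $\xi$ in a set $\Xi$ that is not a null set.

The functions $\exp(\xi\cdot x)$ $(\xi\in\Xi)$ span a dense subspace of $C^\infty(\mathbf R^n)$. Indeed, if a compactly supported distribution annihilates them, its Laplace transform is real analytic and vanishes on $\Xi$, so the distribution is zero.

The map $(S,T_1,\dots,T_r):W_B\to\mathrm{Sym}\times\mathrm{Skew}^r$ is surjective by (4.1). The rational vectors there give $\mathrm{Sym}\times\{0\}$, and $e_i+t_ke_j$ contributes $e_i\wedge e_j$ to the $k$th skew factor and zero to the others. Let $R$ be a linear right inverse and $N$ the kernel.

Put $w=\sum_bw_b[b]$. Then $Sw=\nabla^2f$, and closedness gives $T_kw=dZ_k$ for smooth vector fields $Z_k$. Hence

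$$w=R(\nabla^2f,dZ_1,\dots,dZ_r)+\kappa\tag{4.7}$$

with a smooth map $\kappa:\mathbf R^n\to N$. Approximate $f$, the $Z_k$ and $\kappa$ in $C^2(U)$ by finite sums of exponentials with frequencies in $\Xi$, with the coefficients for $\kappa$ taken in $N$. Let $\tilde f$ be the approximation of $f$, and let $\tilde w$ be the resulting right side of (4.7). Then $\tilde w$ is uniformly close to $w$ on $U$, and

$$\tilde w(x)=\sum_\xi\exp(\xi\cdot x)\,w^\xi,\qquad w^\xi\in E(\xi)\cap W_B.$$

Write $w^\xi=\sum_{\sigma\in\mathcal P}c_{\sigma,\xi}L_\sigma(\xi\xi^\top)$ and put $h_\sigma=\sum_\xi c_{\sigma,\xi}\exp(\xi\cdot x)$. Then $\sum_\sigma L_\sigma(\nabla^2h_\sigma)=\tilde w$, which gives the second assertion because $w_b\ge0$. By (4.3), $\sum_\sigma h_\sigma$ has the same Hessian as $\tilde f$. Adding an affine function to one $h_\sigma$ makes the sum equal to $\tilde f$, which gives the first assertion. □

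### 4.3 Interpolation and averaging

For a simplex $\sigma$ and $t>0$, the hyperplanes $(a_i-a_j)\cdot x\in t\mathbf Z$ triangulate $\mathbf R^n$. In the coordinates $(a_i-a_0)\cdot x/t$ this is the Freudenthal triangulation [5], which also underlies the convex extension of L$^\natural$-convex functions. Let $I_{\sigma,t}h$ be the piecewise affine interpolant of $h$ on it.

**Lemma 4.3.** *Let $h$ be smooth, and let $a_i-a_j=\pm\rho b$ with $\rho>0$ and $b$ a chosen representative. Denote by $w_{\sigma,b}(x)$ the coefficient of $[b]$ in $L_\sigma(\nabla^2h(x))$. The facets with normal $b$ lie on the hyperplanes $b\cdot x\in(t/\rho)\mathbf Z$. The jump of $I_{\sigma,t}h$ at a point $x$ of such a facet is*

$$\frac t\rho\,\bigl(w_{\sigma,b}(x)+O(t)\bigr),$$

*uniformly for $x$ in a bounded set.*

*Proof.* The vertices of a cell are visited by taking the steps $tv_0,\dots,tv_n$ in some cyclic order. Two cells adjacent across a facet with normal $a_i-a_j$ differ by interchanging the consecutive steps $tv_i$ and $tv_j$. Their common facet contains vertices $z$ and $z+tv_i+tv_j$, and their remaining vertices are $z+tv_i$ and $z+tv_j$. Since $(a_i-a_j)\cdot v_i=1$, the jump relative to $a_i-a_j$ is

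$$\frac{h(z+tv_i)+h(z+tv_j)-h(z)-h(z+tv_i+tv_j)}{t}=-t\,v_i^\top\nabla^2h(x)\,v_j+O(t^2).$$

The jump relative to $b$ is $\rho$ times this. No other edge of $\sigma$ is parallel to $b$, so $w_{\sigma,b}=-\rho^2v_i^\top\nabla^2h\,v_j$ by (4.2). □

We now prove sufficiency in Theorem 2.1. Let $B'$ be the set of representatives of the edge directions of the simplices in $\mathcal P$. Let $\mathcal D$ be the partition cut out by the normals in $B'$ and the unit vectors. It depends only on $B$.

It suffices to approximate $f$ uniformly on each closed cube $U=[-m,m]^n$ by convex piecewise affine functions with jumps only across facets whose normals are in $B'$. Extended by $+\infty$ outside $U$, such functions are polyhedral, and they are cone superadditive with respect to $\mathcal D$ by (F1).

Mollification preserves (2.3), nonnegativity and closedness. We may therefore assume that $f$ and its densities are smooth. Fix $0<\eta<1$ and take $h_\sigma$ from Lemma 4.2. For $b\in B'$, let $\mathcal P_b$ consist of the $\sigma\in\mathcal P$ that have an edge $\pm\rho_{\sigma,b}\,b$, where $\rho_{\sigma,b}>0$. With $w_{\sigma,b}$ defined from $h_\sigma$ as in Lemma 4.3, there is a constant $C_0$ such that, on $U$,

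$$\sum_{\sigma\in\mathcal P_b}w_{\sigma,b}\ge-\eta,\qquad\sum_{\sigma\in\mathcal P_b}|w_{\sigma,b}|\le C_0\qquad(b\in B').\tag{4.8}$$

The individual $w_{\sigma,b}$ may be negative, and the corresponding jumps lie on hyperplanes with different spacings. To make the spacings agree, we average over a Følner set [4]. The numbers $\rho_{\sigma,b}$ generate a finitely generated subgroup of the positive reals under multiplication, which is free abelian. Let $F$ be a box with equal sides in this group, with respect to a basis. Put

$$F_b=\bigcup_{\sigma\in\mathcal P_b}\rho_{\sigma,b}^{-1}F,\qquad F_b^\circ=\bigcap_{\sigma\in\mathcal P_b}\rho_{\sigma,b}^{-1}F.$$

Then $|F_b^\circ|\le|F|$. If the box is large enough, also $(C_0+1)|F_b\setminus F_b^\circ|\le\eta|F|$ for all $b\in B'$. Define $c_{b,s}=2\eta$ for $s\in F_b^\circ$ and $c_{b,s}=C_0+1$ for $s\in F_b\setminus F_b^\circ$. Then $\sum_sc_{b,s}\le3\eta|F|$.

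Let $\Psi_s(y)$ be the piecewise linear interpolant of $y^2/2$ on $s\mathbf Z$. Its slope increases by $s$ at each node. For $\varepsilon>0$ define

$$g_\varepsilon(x)=\frac1{|F|}\Bigl(\sum_{t\in F}\sum_{\sigma\in\mathcal P}I_{\sigma,\varepsilon t}h_\sigma(x)+\sum_{b\in B'}\sum_{s\in F_b}c_{b,s}\,\Psi_{\varepsilon s}(b\cdot x)\Bigr).\tag{4.9}$$

This function is piecewise affine on $U$, with all facet normals in $B'$.

Fix $b\in B'$, and group the jumps with normal $b$ according to $s\in F_b$. The group of $s$ consists of the term with $\Psi_{\varepsilon s}(b\cdot x)$ and the terms $I_{\sigma,\varepsilon t}h_\sigma$ with $\sigma\in\mathcal P_b$ and $t=s\rho_{\sigma,b}\in F$. All members of the group have their jumps with normal $b$ on the same hyperplanes $b\cdot x\in\varepsilon s\mathbf Z$. By Lemma 4.3 their total jump there is

$$\frac{\varepsilon s}{|F|}\Bigl(\sum_{\sigma\in\mathcal P_b:\ s\rho_{\sigma,b}\in F}w_{\sigma,b}(x)+c_{b,s}+O(\varepsilon)\Bigr).$$

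If $s\in F_b^\circ$, the sum runs over all of $\mathcal P_b$ and the first inequality of (4.8) applies. Otherwise the second applies. In both cases the bracket is at least $\eta+O(\varepsilon)$. Hence all jumps are nonnegative for small $\varepsilon$, and $g_\varepsilon$ is convex on $U$.

As $\varepsilon\to0$, the function $g_\varepsilon$ converges uniformly on $U$ to

$$\sum_\sigma h_\sigma(x)+\frac12\sum_{b\in B'}c_b\,(b\cdot x)^2\qquad\text{with }0\le c_b\le3\eta.$$

This differs from $f$ by at most a constant times $\eta$, where the constant depends only on $U$ and $B'$. Since $\eta$ is arbitrary, Theorem 2.1 is proved.

## 5 Nonalgebraic Partitions

In Theorem 2.3, (A) trivially implies (B), and (C) implies (A) by Theorem 2.2. We now assume that $n\ge3$ and that $A$ is full but not algebraic, and we disprove (B).

Since $A$ spans $\mathbf R^n$, we may choose coordinates so that it contains $e_1,\dots,e_n$. By fullness, for each $j\ge2$ some $a\in A$ has $a_1a_j\neq0$. Rescaling the coordinates and the vectors, we may assume in addition that

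$$\text{for each }j\ge2\text{ there is }a\in A\text{ with }a_1=a_j\ne0.\tag{5.1}$$

Since $A$ is not algebraic, some ratio $a_j/a_i$ with $a\in A$ is transcendental. Fix a derivation $\delta$ that does not vanish on it. For this $a$ we have $(a\wedge\delta a)_{ij}=a_i^2\,\delta(a_j/a_i)\ne0$.

### 5.1 A decomposition that is not closed

**Lemma 5.1.** *There are smooth functions $h$ and $r_a$ $(a\in A)$, compactly supported in the open unit ball, such that $\nabla^2h=\sum_ar_a\,aa^\top$ and $\sum_ar_a\,a\wedge\delta a$ is not closed.*

*Proof.* Suppose not. Given constants with $\sum_ac_a\,aa^\top=0$, take $h=0$ and $r_a=c_a\zeta$ for an arbitrary test function $\zeta$ in the ball. Then $\zeta\sum_ac_a\,a\wedge\delta a$ is closed for every $\zeta$. As $n\ge3$, equation (2.1) with three distinct indices forces $\sum_ac_a\,a\wedge\delta a=0$. Thus there is a linear map $L:\mathrm{Sym}\to\mathrm{Skew}$ with $L(aa^\top)=a\wedge\delta a$ for $a\in A$.

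By fullness, any test function $h$ in the ball admits suitable $r_a$, so $L(\nabla^2h)$ is closed. Take $h=(\xi\cdot x)^3/6$ near the origin. We find that $\omega(\xi)=L(\xi\xi^\top)$ satisfies

$$\xi_i\omega_{jk}+\xi_j\omega_{ki}+\xi_k\omega_{ij}=0.$$

Differentiate with respect to $\xi_i$, sum over $i$, and use that $\omega$ is homogeneous of degree two. The result is $\omega(\xi)=\xi\wedge M\xi$, where $(M\xi)_j=\frac1n\sum_i\partial\omega_{ij}/\partial\xi_i$ is linear in $\xi$. Hence

$$a\wedge\delta a=a\wedge Ma\qquad(a\in A).$$

The vectors $a=e_i$ show that $M$ is diagonal. The $(1,j)$ entry, for the vector in (5.1), gives $M_{jj}=M_{11}$. So $M$ is scalar and $a\wedge\delta a=0$ for all $a\in A$, contrary to the choice of $\delta$. □

Scale $h$ and the $r_a$ by a common factor so that $w_a=1+r_a$ takes values in $[1/2,3/2]$. With $q(x)=\frac12\sum_a(a\cdot x)^2$ we have $\nabla^2(q+h)=\sum_aw_a\,aa^\top$. The form $\Omega^0=\sum_aw_a\,a\wedge\delta a$ is not closed in the unit ball. Hence there are indices $i,j,k$ and a test function $\chi$ in that ball such that the functional

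$$J(\Omega)=\int\bigl(\Omega_{jk}\,\partial_i\chi+\Omega_{ki}\,\partial_j\chi+\Omega_{ij}\,\partial_k\chi\bigr)$$

satisfies $J(\Omega^0)\ne0$. This functional vanishes on closed forms.

### 5.2 The counterexample

The function $q+h$ may have other decompositions that are closed. We remove this freedom by concentrating the Hessian on thin slabs, where it is nearly of rank one.

Let $0<\theta\le1/3$. Choose a smooth $1$-periodic function $p$ with mean $1$ and $0\le p\le1/\theta$, supported within distance $\theta$ of $\mathbf Z$. Let $\psi$ be periodic with $\psi''=p-1$. Let $\zeta$ be a smooth function with $0\le\zeta\le1$, equal to $1$ on the unit ball and compactly supported in the open ball of radius $2$. For $0<\varepsilon\le1$ put

$$u_\theta(x)=h(x)+(1-\theta)\,\zeta(x)\sum_{a\in A}w_a(x)\,\varepsilon^2\psi(a\cdot x/\varepsilon),$$

$$P_a(x)=(1-\theta)\,\zeta(x)\,w_a(x)\,p(a\cdot x/\varepsilon).$$

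By the product rule,

$$\nabla^2(q+u_\theta)=\sum_{a\in A}\bigl(P_a+(1-(1-\theta)\zeta)w_a+O(\varepsilon)\bigr)\,aa^\top,\tag{5.2}$$

where fullness is used to express the $O(\varepsilon)$ terms through the matrices $aa^\top$. As $\varepsilon\to0$, the function $p(a\cdot x/\varepsilon)$ converges weakly to $1$. We can therefore choose $\varepsilon=\varepsilon(\theta)$ so small that the $O(\varepsilon)$ terms in (5.2) are at most $\theta/2$ in absolute value and

$$\Bigl|J\Bigl(\sum_aP_a\,a\wedge\delta a\Bigr)-(1-\theta)J(\Omega^0)\Bigr|\le\theta.\tag{5.3}$$

All coefficients in (5.2) are then nonnegative. On the unit ball the coefficient of $aa^\top$ lies between $P_a$ and $P_a+2\theta$.

Define

$$f(x)=q(x)+\sum_{m\ge3}u_{1/m}(x-5me_1).\tag{5.4}$$

The summands have disjoint supports, and $\nabla^2q$ is constant. Hence $f$ is of class $C^\infty$ and has a decomposition over $A$. By Lemma 3.2 (1) it is convex and cone superadditive with respect to $\mathcal C_A$.

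Suppose that $f$ is approximable. By Theorem 2.1 it has a closed decomposition over some normal set $B$. Taking traces shows that the measures have densities $y_b\ge0$. Fix $\theta=1/m$ and translate $5me_1$ to the origin. In what follows we work in the unit ball, and the implied constants are independent of $m$.

At a given point, let $a^*$ maximize $P_a$, and put $G=\theta+\sum_{a\ne a^*}P_a$. By (5.2),

$$\sum_by_b\,bb^\top=P_{a^*}\,a^*a^{*\top}+O(G).$$

Taking the trace on the orthogonal complement of $a^*$ gives $y_b=O(G)$ for every $b$ not parallel to $a^*$. The remaining term on the left, taken as zero if there is none, is thus $P_{a^*}a^*a^{*\top}+O(G)$. By (2.2) the Dehn form satisfies, almost everywhere,

$$\Omega_\delta=\sum_aP_a\,a\wedge\delta a+O(G).\tag{5.5}$$

Next, $G\le\theta+\sum_{a\ne a'}\min(P_a,P_{a'})$. Each minimum is $O(1/\theta)$. It vanishes unless both $a\cdot x/\varepsilon$ and $a'\cdot x/\varepsilon$ are within $\theta$ of integers. Since $a$ and $a'$ are not parallel, this happens on a subset of the unit ball of volume $O(\theta^2)$, uniformly for $\varepsilon\le1$. Hence the integral of $G$ over the ball is $O(\theta)$.

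Combining (5.3) and (5.5) with the closedness of $\Omega_\delta$, we obtain

$$0=J(\Omega_\delta)=J(\Omega^0)+O(1/m).$$

For large $m$ this contradicts $J(\Omega^0)\ne0$. Thus $f$ is not approximable, and Theorem 2.3 is proved.

## 6 Concluding Remarks

The partitions for L-convex and M-convex functions in [8] are rational, so Theorem 2.2 applies to every finite-valued convex function that is cone superadditive with respect to either of them. The theorem provides a common partition $\mathcal D$ for the approximants. It does not assert that the approximants are themselves L-convex or M-convex.

The family $\mathcal P$ in Lemma 4.2 was found by a countability argument, which gives no bound on the size of $\mathcal D$. An explicit bound would be of interest.

Theorem 2.1 applies to every finite-valued convex function, but the classification of partitions in Theorem 2.3 uses fullness. For $n\ge3$ we have not determined which nonalgebraic partitions outside this class admit a counterexample. We have also not treated limit functions that take the value $+\infty$.
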